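\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Majorization-Minimization for the Generalized Heron Problem without Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi and Lange introduced a majorization-minimization (MM) algorithm for the generalized Heron problem, which asks for a point of a closed convex set whose total distance to $k$ other closed convex sets is least. Their convergence proof combines gradient formulas, first-order optimality conditions, and Meyer's monotone convergence theorem. We give a shorter proof that uses none of these. Subtracting two elementary bounds on a product of distances yields a three-point inequality of the kind known for Weiszfeld's algorithm, and convergence follows from three substitutions. The conclusion is also stronger, since the iterates converge even when the minimum point is not unique.
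\end{abstract}

\section{Introduction.}

In an article in the \emph{American Mathematical Monthly}, Chi and Lange \cite{ChiLange} proposed an algorithm for a problem of Mordukhovich, Nam, and Salinas \cite{MNS}. The data are nonempty closed convex sets $S, C_1,\ldots,C_k$ in $\Real^d$ and positive weights $\gamma_1,\ldots,\gamma_k$. The task is to
\begin{equation}
\label{eq:Heron}
\text{minimize } D(x) := \sum_{i=1}^k \gamma_i\, d(x,C_i) \text{ over } x \in S,
\end{equation}
where $d(x,C)$ is the Euclidean distance from $x$ to $C$.

Two points and a line give Heron's classical problem. Finitely many points and $S=\Real^d$ give the Fermat-Weber problem, for which Weiszfeld \cite{Weiszfeld} devised an iteration that Kuhn \cite{Kuhn} later analyzed. That iteration breaks down when it lands on a data point. An old remedy is to replace each distance $u$ by $\sqrt{u^2+\epsilon}$ \cite{Eyster,RosenXue}. Chi and Lange extend both the iteration and the remedy to problem (\ref{eq:Heron}), working with
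\begin{equation*}
D_\epsilon(x) := \sum_{i=1}^k \gamma_i \sqrt{d(x,C_i)^2+\epsilon}.
\end{equation*}

Their main result occupies Section 6 of \cite{ChiLange} and assumes that one of the $k+1$ sets is bounded. It says that the iterates decrease $D_\epsilon$, that their increments tend to $0$, and that their cluster points are fixed points of the algorithm. The fixed points are exactly the minimum points of $D_\epsilon$ on $S$, and they are described by a variational inequality. Limits of these points as $\epsilon \to 0$ solve (\ref{eq:Heron}). If $D$ is strictly convex, as it is when the $C_i$ are strictly convex and not collinear, then the iterates converge and the solution of (\ref{eq:Heron}) is such a limit.

The original proof differentiates $D_\epsilon$, with a separate argument at points of the $C_i$, and appeals to a theorem of Meyer \cite{Meyer}. Burke et al.\ \cite{Burke} treat a more general problem with an adaptively chosen $\epsilon$ by means of subdifferentials and normal cones, and Lange et al.\ \cite{LWLZ} survey the general convergence theory of MM algorithms. The work closest to ours concerns the case where every $C_i$ is a point and $\epsilon=0$. There Beck and Sabach \cite{BeckSabach} view Weiszfeld's iteration as a gradient method, and they combine a descent lemma with the gradient inequality to obtain a three-point inequality. Nguyen \cite[Lemma 3.5]{Nguyen} adds a convex constraint. The form of our inequality (\ref{eq:three}), and its use in showing that the iterates approach a cluster point monotonically, come from these two papers.

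Our contribution is to prove that inequality for convex sets and the perturbed criterion by a single subtraction, and then to let it replace the rest of the theory. It identifies the limit, the fixed points, and the optimality condition. No function is differentiated, and neither the convexity of $D_\epsilon$ nor the continuity of the algorithm map enters the convergence proof. The strict convexity results come from the equality case of one of the two bounds being subtracted.

We first recall the MM principle and prove the lower bound. We then derive the algorithm from the upper bound and look at three small examples. The convergence theory comes last. Readers who want only the convergence proof need (\ref{eq:lower}), (\ref{eq:upper}), (\ref{eq:step}), Proposition~\ref{prop:three}, and Theorem~\ref{thm:main}.

\section{The MM Principle.}

A function $g(y \mid x)$ majorizes $f(y)$ at $x$ if $g(y \mid x) \ge f(y)$ for all $y$, with equality at $y=x$. An MM algorithm moves from $x \in S$ to a point minimizing $g(\cdot \mid x)$ over $S$, and so never increases $f$. An upper bound on $f$ can only compare the new point with the old one. To compare it with every point of $S$ we need a matching lower bound.

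\section{Background on Convex Analysis.}

Let $C \subset \Real^d$ be nonempty, closed, and convex. The function $d(x,C)$ is continuous by the triangle inequality, and each $x$ has a unique nearest point $P_C(x)$ in $C$. We use one fact about this projection, the obtuse angle criterion: a point $p \in C$ equals $P_C(x)$ if and only if
\begin{equation}
\label{eq:obtuse}
\ip{x-p}{q-p} \le 0 \quad \text{for all } q \in C.
\end{equation}
Indeed, the point $p+t(q-p)$ lies in $C$ for $0 \le t \le 1$, and its squared distance from $x$ is $\norm{x-p}^2 - 2t\ip{x-p}{q-p} + t^2\norm{q-p}^2$. Take $t=1$ for sufficiency and $t$ small for necessity.

The lower bound is a supporting hyperplane inequality with its denominator cleared. In this form it holds at every point, whether inside or outside $C$.

\begin{proposition}
\label{prop:lower}
Let $\epsilon \ge 0$ and $r(x)=\sqrt{d(x,C)^2+\epsilon}$. For $x,z \in \Real^d$ with projections $p=P_C(x)$ and $q=P_C(z)$,
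\begin{equation}
\label{eq:lower}
r(x)\,r(z) \ge \ip{x-p}{z-p} + \epsilon .
\end{equation}
If equality holds, then $\ip{x-p}{q-p}=0$, and the vectors $(x-p,\sqrt{\epsilon})$ and $(z-q,\sqrt{\epsilon})$ in $\Real^{d+1}$ are linearly dependent.
\end{proposition}
\begin{proof}
The two vectors have lengths $r(x)$ and $r(z)$. The Cauchy-Schwarz inequality and (\ref{eq:obtuse}) give, in turn,
\begin{equation*}
r(x)\,r(z) \ge \ip{x-p}{z-q}+\epsilon \ge \ip{x-p}{z-p}+\epsilon .
\end{equation*}
The two stated conditions are the equality cases of these two steps.
\end{proof}

The device of treating $\sqrt{\epsilon}$ as an extra coordinate also appears in \cite{Burke}.

\section{An MM Algorithm for the Heron Problem.}

Fix $\epsilon \ge 0$ and put $r_i(x)=\sqrt{d(x,C_i)^2+\epsilon}$, so that $D_\epsilon=\sum_i \gamma_i r_i$ and $D_0=D$. At a point $x$ where every $r_i(x)$ is positive, write
\begin{equation*}
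p_i = P_{C_i}(x), \qquad w_i = \frac{\gamma_i}{r_i(x)}, \qquad W(x)=\sum_{i=1}^k w_i .
\end{equation*}
Since $2ab \le a^2+b^2$ and $d(y,C_i) \le \norm{y-p_i}$, we have the upper bound
\begin{equation}
\label{eq:upper}
2\,r_i(x)\,r_i(y) \le \norm{x-p_i}^2+\norm{y-p_i}^2+2\epsilon
\end{equation}
for all $y$, with equality at $y=x$. Multiplying by $w_i/2$ and summing produces the majorization of $D_\epsilon(y)$ used in \cite{ChiLange}. Up to an additive constant it equals $\frac12 W(x)\norm{y-\bar p}^2$, where $\bar p=\sum_i w_ip_i/W(x)$. The algorithm is therefore
\begin{equation*}
x_{m+1}=\psi_\epsilon(x_m), \qquad \psi_\epsilon(x) := P_S(\bar p).
\end{equation*}
By the criterion (\ref{eq:obtuse}) applied to $S$, a point $y \in S$ equals $\psi_\epsilon(x)$ if and only if
\begin{equation}
\label{eq:step}
\sum_{i=1}^k w_i \ip{p_i-y}{z-y} \le 0 \quad \text{for all } z \in S .
\end{equation}

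Call $\epsilon$ \emph{admissible} if $\epsilon>0$, or if $\epsilon=0$ and $S$ meets none of the $C_i$. For admissible $\epsilon$ the map $\psi_\epsilon$ is defined throughout $S$, and $W$ is continuous there. For $\epsilon>0$ one may also start outside $S$, since the first step lands in $S$.

\section{Examples.}

Three examples, all with unit weights, show what a convergence theory can and cannot promise.

\subsection{Two Points on a Line.}
\label{sec:two}

Let $S=\Real$, $C_1=\{-1\}$, and $C_2=\{1\}$. Every point of $[-1,1]$ solves (\ref{eq:Heron}). For $\epsilon>0$, the value $D_\epsilon(x)$ is the length of the broken path from $(-1,-\sqrt{\epsilon})$ through $(x,0)$ to $(1,\sqrt{\epsilon})$, which is least only at $x=0$. So in the absence of uniqueness, a solution need not be a limit of minimum points of $D_\epsilon$.

\subsection{A Ray and a Point.}
\label{sec:ray}

Let $S=\Real$, $C_1=[0,\infty)$, and $C_2=\{0\}$, so that the only solution is $0$. For $x>0$ and $\epsilon>0$ we have $\psi_\epsilon(x)=w_1x/(w_1+w_2)>0$ and
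\begin{equation*}
0 < x-\psi_\epsilon(x) < \frac{w_2\,x}{w_1} = \frac{x\sqrt{\epsilon}}{\sqrt{x^2+\epsilon}} < \sqrt{\epsilon}.
\end{equation*}
If step $m$ uses the value $\epsilon_m$ and $\sum_m \sqrt{\epsilon_m}<x_0$, then the iterates stop short of the solution. Thus $\epsilon$ must not be reduced too quickly.

\subsection{Three Collinear Disks.}
\label{sec:disks}

In this example from \cite{ChiLange}, the sets $S$, $C_1$, and $C_2$ are the unit disks centered at $(0,0)$, $(2,0)$, and $(-2,0)$, and $\epsilon=0$. The solutions fill the segment joining $(-1,0)$ to $(1,0)$. Chi and Lange observe convergence numerically but note that their theory leaves open the possibility of cycling. We will rule it out.

\section{Convergence Theory.}

As in \cite{ChiLange}, assume from now on that $S$ or some $C_j$ is bounded. Since $\gamma_j\, d(x,C_j) \le D_\epsilon(x)$, the sublevel sets $\{x \in S : D_\epsilon(x) \le c\}$ are then compact for every $\epsilon \ge 0$. In particular, $D_\epsilon$ attains its minimum on $S$.

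Strict convexity makes the minimum point unique. A convex set is \emph{strictly convex} if the open segment between any two distinct points of the set lies in its interior. The next proposition contains Propositions 6.1 and 6.2 of \cite{ChiLange}. It is not needed for convergence.

\begin{proposition}
\label{prop:strict}
\textup{(a)} If the $C_i$ are strictly convex and no line meets all of them, then $D$ is strictly convex. \textup{(b)} If $D$ is strictly convex, then so is $D_\epsilon$ for every $\epsilon>0$.
\end{proposition}
\begin{proof}
Let $\epsilon \ge 0$ and $x=\alpha z+(1-\alpha)z'$, where $z \ne z'$ and $0<\alpha<1$. The right side of (\ref{eq:lower}) is affine in $z$ and equals $r(x)^2$ at $z=x$. Averaging (\ref{eq:lower}) over $z$ and $z'$ therefore gives
\begin{equation*}
r_i(x)\,[\alpha\, r_i(z)+(1-\alpha)\,r_i(z')] \ge r_i(x)^2 .
\end{equation*}
Hence $r_i(x) \le \alpha\, r_i(z)+(1-\alpha)\,r_i(z')$, which is trivial if $r_i(x)=0$. Suppose that $D_\epsilon(x)=\alpha D_\epsilon(z)+(1-\alpha)D_\epsilon(z')$. Then (\ref{eq:lower}) is an equality for every $C_i$, at both $z$ and $z'$. We derive a contradiction in each case.

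(a) Here $\epsilon=0$. Choose $C_i$ missing the line through $z$ and $z'$, and let $p$ and $q$ be the projections of $x$ and $z$ onto it. The hyperplane through $p$ with normal $x-p \ne 0$ contains $q$ by Proposition~\ref{prop:lower}, and it contains no interior point of $C_i$ by (\ref{eq:obtuse}). Strict convexity forces $q=p$. But then $x-p$ and $z-p$ are linearly dependent, so $p$ lies on the line.

(b) Dependent vectors with the same nonzero last coordinate are equal. Thus $d(z,C_i)=d(x,C_i)=d(z',C_i)$ for all $i$, and $D(z)=D(x)=D(z')$. This is impossible for strictly convex $D$.
\end{proof}

The passage from $D_\epsilon$ to $D$ is already brief in \cite{ChiLange}, and we keep that argument. Put $\Gamma=\sum_i\gamma_i$.

\begin{proposition}
\label{prop:limit}
Let $\epsilon_m \to 0$, and let $y_m$ minimize $D_{\epsilon_m}$ on $S$. Then the sequence $y_m$ is bounded, and each of its cluster points solves \textup{(\ref{eq:Heron})}. If the solution is unique, then $y_m$ converges to it.
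\end{proposition}
\begin{proof}
For every $z \in S$,
\begin{equation*}
D(y_m) \le D_{\epsilon_m}(y_m) \le D_{\epsilon_m}(z) \le D(z)+\Gamma\sqrt{\epsilon_m}.
\end{equation*}
So the $y_m$ stay in a compact sublevel set of $D$, and any cluster point $y$ satisfies $D(y) \le D(z)$. A bounded sequence with only one cluster point converges.
\end{proof}

We come to the heart of the proof. The bounds (\ref{eq:lower}) and (\ref{eq:upper}) carry the same factor $r_i(x)$, and $\epsilon$ cancels when one is subtracted from the other.

\begin{proposition}
\label{prop:three}
Whenever $y=\psi_\epsilon(x)$ is defined, every $z \in S$ satisfies
\begin{equation}
\label{eq:three}
D_\epsilon(y)-D_\epsilon(z) \le \frac{W(x)}{2}\Big(\norm{x-z}^2-\norm{y-z}^2\Big).
\end{equation}
\end{proposition}
\begin{proof}
Subtract twice (\ref{eq:lower}) from (\ref{eq:upper}) to get
\begin{align*}
2\,r_i(x)\,[r_i(y)-r_i(z)]
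&\le \norm{x-p_i}^2+\norm{y-p_i}^2-2\ip{x-p_i}{z-p_i} \\
&= \norm{x-z}^2-\norm{y-z}^2+2\ip{p_i-y}{z-y}.
\end{align*}
Multiply by $w_i/2$ and sum over $i$. The inner products contribute at most $0$ by (\ref{eq:step}).
\end{proof}

\begin{theorem}
\label{thm:main}
In parts \textup{(a)} and \textup{(b)}, let $\epsilon$ be admissible.
\begin{enumerate}
\item[\textup{(a)}] From any $x_0 \in S$, the iterates $x_{m+1}=\psi_\epsilon(x_m)$ converge to a minimum point of $D_\epsilon$ on $S$, and
\begin{equation}
\label{eq:descent}
D_\epsilon(x_{m+1}) \le D_\epsilon(x_m)-\tfrac12 W(x_m)\norm{x_{m+1}-x_m}^2 .
\end{equation}
\item[\textup{(b)}] A point $y \in S$ minimizes $D_\epsilon$ on $S$ if and only if $\psi_\epsilon(y)=y$, and this holds if and only if
\begin{equation}
\label{eq:VI}
\sum_{i=1}^k \gamma_i\,\frac{\ip{y-P_{C_i}(y)}{z-y}}{\sqrt{d(y,C_i)^2+\epsilon}} \ge 0 \quad \text{for all } z \in S .
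\end{equation}
\item[\textup{(c)}] A point solves \textup{(\ref{eq:Heron})} if it is the limit of points $y_m \in S$ that satisfy \textup{(\ref{eq:VI})} with positive parameters $\epsilon_m \to 0$. The converse holds when the solution is unique, in particular when $D$ is strictly convex.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Use (\ref{eq:three}) with $x=x_m$, $y=x_{m+1}$, and three choices of $z$.

First take $z=x_m$. This is (\ref{eq:descent}). The iterates therefore stay in a compact sublevel set and have a cluster point $x^* \in S$, with $D_\epsilon(x^*) \le D_\epsilon(x_m)$ for all $m$.

Next take $z=x^*$. The left side of (\ref{eq:three}) is nonnegative, so $\norm{x_m-x^*}$ is nonincreasing. It tends to $0$ along a subsequence, and hence $x_m \to x^*$.

Finally take any $z \in S$ and let $m \to \infty$. Since $W(x_m) \to W(x^*)$, the right side of (\ref{eq:three}) tends to $0$. Thus $D_\epsilon(x^*) \le D_\epsilon(z)$.

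(b) At a fixed point the right side of (\ref{eq:three}) vanishes, so a fixed point is a minimum point. A minimum point is fixed by (\ref{eq:descent}). Condition (\ref{eq:VI}) is (\ref{eq:step}) with $x=y$.

(c) By part (b), the points satisfying (\ref{eq:VI}) with parameter $\epsilon_m$ are the minimum points of $D_{\epsilon_m}$ on $S$. Such points exist, and both claims follow from Proposition~\ref{prop:limit}.
\end{proof}

With Propositions~\ref{prop:strict} and \ref{prop:limit}, this proves the whole of Chi and Lange's result. Their statements about increments and cluster points follow at once from convergence, which no longer requires uniqueness. When $S$ misses every $C_i$, part (b) with $\epsilon=0$ characterizes the solutions of (\ref{eq:Heron}), as in \cite[Theorem 3.2]{MNS}, without the strict convexity assumed in \cite{ChiLange}. Example~\ref{sec:two} shows that uniqueness cannot simply be dropped from the converse in (c).

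The proof of (a) also settles Example~\ref{sec:disks}. Its first two steps need only that the iterates be defined, and its third needs only that every $r_i(x^*)$ be positive. In the example, the only points of $S$ lying in some $C_i$ are $(\pm1,0)$, and both are solutions. So a run started in $S$ either lands on a solution or converges to one.

We close with a supplement. The same subtraction shows that a single MM step for each value of $\epsilon$ is enough to solve the unperturbed problem. The final part of the proof is the standard quasi-Fej\'er argument \cite{Combettes}, and the conditions on $\sqrt{\epsilon_m}$ are those usually placed on the step sizes of the subgradient method.

\begin{proposition}
\label{prop:single}
Let $\epsilon_m>0$ satisfy $\sum_m \sqrt{\epsilon_m}=\infty$ and $\sum_m \epsilon_m<\infty$. From any $x_0 \in S$, the iterates $x_{m+1}=\psi_{\epsilon_m}(x_m)$ converge to a solution of \textup{(\ref{eq:Heron})}.
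\end{proposition}
\begin{proof}
Since $r_i(x) \ge d(x,C_i)$, the case $\epsilon=0$ of (\ref{eq:lower}) gives $r_i(x)\,d(z,C_i) \ge \ip{x-p_i}{z-p_i}$. Use this in place of (\ref{eq:lower}) in the proof of Proposition~\ref{prop:three}. The term $2\epsilon$ now survives, and because $D \le D_\epsilon$ we obtain
\begin{equation*}
D(y)-D(z) \le \frac{W(x)}{2}\Big(\norm{x-z}^2-\norm{y-z}^2+2\epsilon\Big).
\end{equation*}
Let $z$ be any solution, and put $t_m=\norm{x_m-z}^2+2\sum_{j \ge m}\epsilon_j$. As $W(x) \le \Gamma/\sqrt{\epsilon}$,
\begin{equation*}
0 \le \frac{2\sqrt{\epsilon_m}}{\Gamma}\,[D(x_{m+1})-D(z)] \le t_m-t_{m+1}.
\end{equation*}
The right side is summable while $\sum_m\sqrt{\epsilon_m}$ diverges, so $D(x_m) \to D(z)$ along a subsequence. By compactness, a further subsequence tends to a solution $x^*$. For $z=x^*$ the sequence $t_m$ is nonincreasing and tends to $0$ along that subsequence. Hence $x_m \to x^*$.
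\end{proof}

The choice $\epsilon_m=(m+1)^{-2}$ meets both conditions. Example~\ref{sec:ray} shows that the first cannot be omitted.

\section{Conclusion}

The convergence theorem for the Heron algorithm rests on three elementary facts: the inequality $2ab \le a^2+b^2$, the Cauchy-Schwarz inequality, and the obtuse angle criterion. The first builds the surrogate, the second bounds the objective from below, and the third handles the target sets and the constraint set alike. Comparing products of distances avoids the question of differentiability on the boundaries of the $C_i$, and the resulting inequality is strong enough that no general convergence theorem has to be invoked.

\end{document}
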